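\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the finite sample admissibility of the zero bias test of normality and its competitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a test of normality with estimated parameters can be improved at a fixed sample size $n$. For Ebner's zero bias test, taken in dimension $d$ with weight function $\exp(-a|t|^\beta)$, we prove a dichotomy. If $d=1$ and $\beta\le2$, the test is admissible at every level and every $n\ge5$, even if only small smooth perturbations of normal densities count as alternatives. If $d\ge2$ or $\beta>2$, then at each level and for all large $n$ it is locally dominated: one randomized test of the same size is strictly more powerful against all sufficiently small perturbations in each smooth, compactly supported direction. The dimension enters because the initial value in the underlying differential equation is prescribed at a point, and points have positive capacity only on the line. The same methods separate classical univariate tests. For large $n$ the Anderson--Darling test is admissible, even locally, whereas the Cram\'er--von Mises test is locally dominated. The Jarque--Bera, Shapiro--Francia and Wasserstein tests are admissible for every $n\ge3$.
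\end{abstract}

\section{Introduction}\label{sec:intro}
A new test of normality is usually judged by a table that compares its power with that of older tests at a few sample sizes. Such a table cannot tell whether some further test is better throughout. We study this question exactly, at a fixed sample size. Let $X_1,\ldots,X_n$, $n\ge d+2$, be independent random vectors in $\R^d$ with a common Lebesgue density $f$, and consider
\[
H_0: f \text{ is a normal density},
\]
with mean and covariance matrix unspecified. Write $\overline X_n$ for the sample mean, $S_n$ for the positive square root of $\frac1n\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$, and $Y_{n,j}=S_n^{-1}(X_j-\overline X_n)$ for the scaled residuals. Under $H_0$ the vector $Y=(Y_{n,1},\ldots,Y_{n,n})$ is independent of $(\overline X_n,S_n)$ and uniformly distributed on the compact manifold
\[
\M=\Big\{y\in(\R^d)^n:\ \sum_jy_j=0,\ \sum_jy_jy_j^\top=n\mathrm I_d\Big\}.
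\]
The fixed point property of the zero bias transform leads to the initial value problem $\nabla\varphi(t)+t\varphi(t)=0$, $\varphi(0)=1$, for the standard normal characteristic function. With $\varphi_n(t)=\frac1n\sum_j\exp(it^\top Y_{n,j})$, the associated statistic is
\begin{equation}\label{eq:Z}
Z_n=n\int_{\R^d}|\nabla\varphi_n(t)+t\varphi_n(t)|^2w(t)\dd t .
\end{equation}
Ebner \cite{E} introduced it for $d=1$. In his simulations the version $Z_{n,a}$ with $w(t)=\exp(-at^2)$ kept up with the best established tests, and he asked for a multivariate extension. Formula \eqref{eq:Z} is the direct one, and it is a kernel Stein discrepancy \cite{GM} of the residuals. A different extension, which we do not treat, is given in \cite{EHS}.

For a statistic $T=T(Y)$ we write $\Psi_T=\mathbf 1\{T>c\}$, where throughout $c$ is such that $\Psi_T$ has size exactly $\alpha\in(0,1)$. Competing tests may be randomized and need not be invariant. The test $\Psi_T$ is \emph{admissible} if no level $\alpha$ test is at least as powerful against every non-normal density and more powerful against one. For a normal density $f$ and a real $h\in C_c^\infty(\R^d)\setminus\{0\}$, let
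\[
f_{\varepsilon h}=fe^{\varepsilon h}\Big/\int fe^{\varepsilon h}.
\]
For small $\varepsilon>0$ this density is smooth, log-concave and not normal. One test \emph{beats} another \emph{along} $(f,h)$ if it has strictly greater power against $f_{\varepsilon h}$ for all sufficiently small $\varepsilon>0$. We call $\Psi_T$
\begin{itemize}
\item \emph{locally admissible} if it beats each level $\alpha$ test that is not a.e.\ equal to it along some $(f,h)$,
\item \emph{locally dominated} if a single level $\alpha$ test beats it along every $(f,h)$.
\end{itemize}
The first property implies admissibility and excludes the second.

The classical admissibility results for tests concern parametric models, see \cite{B,S} for convex acceptance regions, \cite{KS} for Bayes representations of invariant tests, \cite{MT} for nuisance parameters, and \cite{BM} for local notions. Tests of fit for discrete exponential families are treated in \cite{CS}. For normality, sample skewness and kurtosis are locally best invariant against suitable one-parameter families, see \cite{TMK}. The theory for omnibus tests is mainly asymptotic. It covers asymptotic admissibility \cite{T}, approximate Bayes optimality \cite{CLSS}, Bahadur efficiency \cite{EH}, and the spectra of limit laws \cite{EEHOR,GPT}. We know of no published result that settles the above properties for the tests considered here. The obstacle is the estimation of parameters, after which the acceptance region is no longer convex in the empirical distribution.

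Our main result concerns $w(t)=\exp(-a|t|^\beta)$ with $a,\beta>0$. If $d=1$ and $\beta\le2$, the zero bias test is locally admissible for all $n\ge5$. In every other case it is locally dominated for all large $n$. Thus $Z_{n,a}$ lies on the boundary with respect to both the dimension and the weight. For the positive part we borrow two ideas: conditioning on the complete sufficient statistic as in \cite{MT}, and absorbing Gaussian factors into normal likelihoods as in \cite{KS}. The estimated mean then leaves a negative term, which we control by a Hardy inequality that uses $\varphi_n(0)=1$. The negative part rests on a general construction of better tests. The role of the dimension is related to the failure of kernel Stein discrepancies to control weak convergence for $d\ge3$, found in \cite{GM}.

Section \ref{sec:crit} gives a criterion for local admissibility, and Section \ref{sec:zb} applies it to $Z_n$. Section \ref{sec:dom} constructs locally dominating tests, and Section \ref{sec:dich} completes the dichotomy. Section \ref{sec:comp} treats competing tests, and Section \ref{sec:conc} lists open problems. Four lemmas are proved in the Appendix.

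\section{A criterion for local admissibility}\label{sec:crit}
In this section and the next, $d=1$. We write $\bar x$, $s$, $y_j$ for the values of $\overline X_n$, $S_n$, $Y_{n,j}$ at $x\in\R^n$, and $\E_0$ for expectation under $N(0,1)$. Let $T$ be continuous on $\M$. Let $\Psi$ be a level $\alpha$ test that $\Psi_T$ does not beat along any $(f,h)$, and put $\psi=\Psi-\Psi_T$. Local admissibility means that every such $\psi$ vanishes a.e.

\begin{lemma}\label{lem:order}
For each normal density $f$ and each complex $h\in L^2(f)$,
\begin{equation}\label{eq:order}
\E_f\Big[\psi\sum_jh(X_j)\Big]=0,\qquad \E_f\Big[\psi\Big|\sum_jh(X_j)\Big|^2\Big]\ge0 .
\end{equation}
Moreover, $\E_0[\psi S_n^{-\nu}\sum_jg(Y_{n,j})]=0$ for each continuous $g$ and each $\nu<n-1$.
\end{lemma}
\begin{proof}
For real $h\in C_c^\infty$, the difference of the powers at $f_{\varepsilon h}$ has the sign of the smooth function $\Delta(\varepsilon)=\E_f[\psi\exp(\varepsilon\sum_jh(X_j))]$, and $\Delta(0)\le0$. Since $\Psi$ is not beaten along $(f,\pm h)$, we get $\Delta(0)=\Delta'(0)=0\le\Delta''(0)$. Density in $L^2(f)$ and splitting into real and imaginary parts give \eqref{eq:order}.

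By completeness of $(\overline X_n,S_n)$, we have $\E[\psi\sum_jX_j^k\mid\overline X_n,S_n]=0$ a.s.\ for all $k\ge0$. Hence $\E[\psi\sum_jg(Y_{n,j})\mid\overline X_n,S_n]=0$ for polynomials $g$. This extends to continuous $g$ because $|Y_{n,j}|\le\sqrt n$. Finally, $\E_0S_n^{-\nu}<\infty$ for $\nu<n-1$.
\end{proof}

\begin{lemma}\label{lem:crit}
Let $\nu<n-1$.

(a) If $\PP_0(T=c)=0$ and
\begin{equation}\label{eq:key}
\E_0[\psi S_n^{-\nu}T]\ge0,
\end{equation}
then $\psi=0$ a.e.

(b) We have $\E_0[\psi S_n^{-\nu}T']\ge0$ for every continuous $T'$ on $\M$ that admits a representation
\begin{equation}\label{eq:rep}
s^{-\nu}\Big(T'(y)+\sum_jg(y_j)\Big)=\int b_\theta(x)\,e^{-\lambda_\theta(s^2+(\bar x-m_\theta)^2)}\,\mu(\mathrm d\theta).
\end{equation}
Here $g$ is continuous, $\mu$ is a $\sigma$-finite measure, $\lambda_\theta\ge0$, and $b_\theta(x)=|\sum_jh_\theta(x_j)|^2+\sum_jk_\theta(x_j)$ with $h_\theta,k_\theta$ of polynomial growth. The integrand is assumed to be jointly measurable and of one sign.
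\end{lemma}
\begin{proof}
(a) By Lemma \ref{lem:order}, $\E_0[\psi S_n^{-\nu}(T-c)]\ge0$. But $\psi(T-c)\le0$ everywhere.

(b) We have $s^2+(\bar x-m)^2=\frac1n\sum_j(x_j-m)^2$. So the exponential factor in \eqref{eq:rep}, multiplied by the standard normal likelihood, is a positive multiple of another normal likelihood. By \eqref{eq:order}, the product of $\psi$ and the integrand has nonnegative $\E_0$-expectation for each $\theta$. Fubini's theorem applies, since the integrand has one sign and the left side of \eqref{eq:rep} is integrable. The term with $g$ contributes nothing by Lemma \ref{lem:order}.
\end{proof}

Every statistic to which we apply part (a) is symmetric and is real analytic on the connected set $\{y\in\M:y_1<\dots<y_n\}$. It is not constant since $0<\alpha<1$, and therefore $\PP_0(T=c)=0$.

\section{Admissibility of the zero bias test}\label{sec:zb}
Fix $a>0$. For $\lambda>0$ and $|u|<\sqrt{\lambda/a}$, put $v=\lambda-au^2$ and
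\[
V_\lambda(u)=\frac49(2a+1)u^2v^{-2/3}-\frac43v^{1/3}-\frac{v^{4/3}}{2\lambda},\qquad
q_\lambda(\zeta)=\int_{v>0}\big(v^{4/3}|\zeta'|^2+V_\lambda|\zeta|^2\big)\dd u .
\]
Although $V_\lambda$ is negative near the origin, $q_\lambda$ is an integral of squares on functions that vanish there. This Hardy type identity is proved in Appendix \ref{app:hardy}.

\begin{lemma}\label{lem:hardy}
Let $L(u)=1/u-2u/(3v)$. There is a function $\widetilde V_\lambda\ge0$ such that each smooth $\zeta:\R\to\mathbb C$ with $\zeta(0)=0$ satisfies
\[
q_\lambda(\zeta)=\int_{v>0}\big(v^{4/3}|\zeta'-L\zeta|^2+\widetilde V_\lambda|\zeta|^2\big)\dd u .
\]
\end{lemma}

\begin{theorem}\label{thm:adm}
Let $d=1$ and $n\ge5$. Let $w(t)=\int e^{-at^2}\mu(\mathrm da)$ for a nonzero measure $\mu$ on $(0,\infty)$, with $\int(1+t^2)w(t)\dd t<\infty$. Then the test based on $Z_n$ is locally admissible, and hence admissible, at every level. This applies to $w(t)=\exp(-a|t|^\beta)$ for $0<\beta\le2$, and in particular to $Z_{n,a}$ for every $a>0$.
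\end{theorem}
\begin{proof}
We represent $Z_{n,a}$ as in \eqref{eq:rep} with $\nu=11/3<n-1$. Integration by parts gives
\[
\frac{Z_{n,a}}n=\int\big(|\varphi_n'(t)|^2+((2a+1)t^2-1)|\varphi_n(t)|^2\big)e^{-at^2}\dd t .
\]
Let $\zeta_m(u)=\frac1n\sum_je^{iu(x_j-m)}$ and $\zeta=\zeta_{\bar x}$, so that $\varphi_n(su)=\zeta(u)$. Then
\[
s^{-11/3}\frac{Z_{n,a}}n=\int\Big(s^{-14/3}|\zeta'|^2+\big((2a+1)u^2s^{-2/3}-s^{-8/3}\big)|\zeta|^2\Big)e^{-as^2u^2}\dd u .
\]
Insert
\[
s^{-2p}e^{-as^2u^2}=\frac1{\Gamma(p)}\int_{au^2}^\infty(\lambda-au^2)^{p-1}e^{-\lambda s^2}\dd\lambda,\qquad p=\tfrac73,\ \tfrac13,\ \tfrac43 .
\]
Since $\zeta_m(u)=e^{iu(\bar x-m)}\zeta(u)$, we have $|\zeta_m|=|\zeta|$ and
\[
\sqrt{\lambda/\pi}\int|\zeta_m'|^2e^{-\lambda(\bar x-m)^2}\dd m=|\zeta'|^2+\frac{|\zeta|^2}{2\lambda}.
\]
It follows that
\begin{equation}\label{eq:mix}
\Gamma(\tfrac73)\,s^{-11/3}\frac{Z_{n,a}}n=\int_0^\infty\!\!\int_\R q_\lambda(\zeta_m)\sqrt{\lambda/\pi}\;e^{-\lambda(s^2+(\bar x-m)^2)}\dd m\dd\lambda .
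\end{equation}
All integrals converge absolutely, because $|\zeta|\le1$, $|\zeta'|\le s$, and $\int|V_\lambda|\dd u$ is a finite multiple of $\lambda^{5/6}$.

Now replace $q_\lambda(\zeta_m)$ by
\[
q_\lambda(\zeta_m-1)=q_\lambda(\zeta_m)+\int_{v>0}V_\lambda(1-2\re\zeta_m)\dd u .
\]
The substitution $(\lambda,u,m)\mapsto(\lambda/s^2,u/s,\bar x+sm)$ shows that this adds to \eqref{eq:mix} a term $s^{-11/3}\sum_jg(y_j)$ with $g$ bounded and continuous. As $\zeta_m(0)=1$, Lemma \ref{lem:hardy} applies to $\zeta_m-1$. For fixed $u\ne0$, both $\zeta_m-1$ and $\zeta_m'-L(\zeta_m-1)$ have the form $\sum_jh(x_j)$ with $h$ of at most linear growth. This gives \eqref{eq:rep} with a nonnegative integrand.

By Lemma \ref{lem:crit}(b), $\E_0[\psi S_n^{-11/3}Z_{n,a}]\ge0$ for every $a$. The statistic $Z_n=\int Z_{n,a}\,\mu(\mathrm da)$ is continuous on $\M$, so integration yields \eqref{eq:key}. It is also analytic where the $y_j$ are distinct, since the Fourier transform of $w$ is a Laplace transform in the square of its argument. Lemma \ref{lem:crit}(a) gives the assertion. The last claim follows from Bernstein's theorem, as $r\mapsto\exp(-ar^{\beta/2})$ is completely monotone for $\beta\le2$.
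\end{proof}

\section{Construction of locally dominating tests}\label{sec:dom}
Let $d\ge1$, let $\HH$ be a real Hilbert space, and consider
\begin{equation}\label{eq:T}
T_n=\frac1n\Big\|\sum_j\xi(Y_{n,j})\Big\|^2,\qquad \xi:\R^d\to\HH\text{ continuous}.
\end{equation}
A \emph{block} is a nonzero $u=(u_1,\ldots,u_4)\in(\R^d)^4$. Its reflection $u^*$ is given by $u_j^*=2\bar u-u_j$, where $\bar u$ is the mean of the four points. The map $u\mapsto u^*$ is a linear isometry that preserves $\sum_ju_j$ and $\sum_ju_ju_j^\top$. Put $D_u=\sum_j(\delta_{u_j}-\delta_{u_j^*})$, and let $\mathcal D$ be the real span of these signed measures.

For $u=(y,y+b_1+b_2,y+b_1+b_3,y+b_2+b_3)$, the measure $-D_u$ is the third difference at $y$ with steps $b_1,b_2,b_3$. By mollification, a continuous function on an open ball that is annihilated by all $D_u$ with small support in the ball is a polynomial of degree at most two.

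For a signed measure $Q$, write $e(Q)=\int\xi\dd Q$, and let $Q_t$ be the image of $Q$ under $y\mapsto ty$. We use the following conditions.
\begin{itemize}
\item[(C1)] $\|e(Q_{-1})\|=\|e(Q)\|>0$ for all nonzero $Q\in\mathcal D$.
\item[(C2)] Under $H_0$, $T_n$ converges in distribution to a law without atoms.
\item[(C3)] For each $p>0$ there is $Q\in\mathcal D$ such that $G(r)=r^{-p}\|e(Q_{1/\sqrt r})\|^2$ is real analytic on $(0,\infty)$ but not completely monotone.
\end{itemize}

Let $\mathbb F$ be the real vector space generated by symbols $[u]$, one for each block, subject only to $[u^*]=-[u]$. Extend $e([u])=e(D_u)$ linearly to $\mathbb F$, and define a linear form on $\mathbb F\otimes\mathbb F$ by $K(A\otimes B)=\langle e(A),e(B)\rangle$. A \emph{move} is a finite list of blocks, and we use the same letter for its sum in $\mathbb F$.

For moves $A_1,\ldots,A_4$, call $A_1\otimes A_2-A_3\otimes A_4$ \emph{elementary} if there is $y\in\M$ with the following properties. The blocks of the four moves occupy disjoint sets of coordinates of $y$, and the remaining points of $y$ affinely span $\R^d$. Moreover, if $O_i:\M\to\M$ reflects each group of four coordinates that belongs to $A_i$, then
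\begin{equation}\label{eq:six}
\max\{T_n(O_1O_2y),T_n(O_3y),T_n(O_4y)\}<c<\min\{T_n(O_3O_4y),T_n(O_1y),T_n(O_2y)\}.
\end{equation}
In this situation rejection probability can be shifted from three rejected samples to three accepted ones. The next lemma, proved in Appendix \ref{app:cone}, shows that there are many such exchanges.

\begin{lemma}\label{lem:cone}
Assume (C1) and (C2), and fix $\alpha$. For each sufficiently large $n$ there is $\delta'>0$ with the following property. Every linear combination $W$ of tensors $[u]\otimes[u']$ with $|u|,|u'|\le\delta'$ that satisfies $K(W)<0$ is a finite sum of positive multiples of elementary tensors.
\end{lemma}

\begin{theorem}\label{thm:dom}
Assume (C1)--(C3). For each $\alpha$ and all sufficiently large $n$, the test based on $T_n$ is locally dominated by a randomized test of size $\alpha$ that depends only on $Y$.
\end{theorem}
\begin{proof}
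Fix $n$ as in Lemma \ref{lem:cone}. Put $p=d(n-1)/2$, and take $Q=\sum_l\gamma_lD_{u_l}$ and $G$ from (C3). Then $G$ is not completely monotone on any $(r_0,\infty)$. Otherwise the least such $r_0$ would be positive, and the Taylor series at $r_0$ would extend complete monotonicity further to the left. Hence there are arbitrarily large $r$ such that, for some $k\ge0$ and $\eta>0$, the points $r_j=r+j\eta$ satisfy $\sum_{j=0}^k(-1)^j\binom kjG(r_j)<0$. Put
\[
t_j=r_j^{-1/2},\qquad b_j=(-1)^j\binom kjr_j^{-p},\qquad B_j=\sum_l\gamma_l[t_ju_l],\qquad W=\sum_jb_j\,B_j\otimes B_j .
\]
Then $K(W)<0$. If $r$ is large, Lemma \ref{lem:cone} writes $W$ as a finite positive combination of elementary tensors.

Next we turn these tensors into functions on $\M$. Let $N$ be uniform on the unit ball of $(\R^d)^4$, and let $\rho>0$. For continuous $g:\R^d\to\R$, the formula $\ell_g([u])=\E\int g\dd D_{u+\rho|u|N}$ defines a linear form on $\mathbb F$.

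Consider one of the elementary tensors, its point $y$, and a neighbourhood $\mathcal U\subset\M$ of $y$ on which \eqref{eq:six} holds. The projection of $\M$ onto the block coordinates is a submersion at $y$, since the remaining points affinely span $\R^d$. So the image of the uniform law restricted to $\mathcal U$ has a density that is bounded below near the given blocks. Therefore, for small $\rho$, there is a bounded probability density $\chi$ on $\M$, vanishing off $\mathcal U$, under which the blocks are independent and distributed as $u+\rho|u|N$. Define
\[
\widetilde\psi=\chi\circ O_1O_2-\chi\circ O_1-\chi\circ O_2-\chi\circ O_3O_4+\chi\circ O_3+\chi\circ O_4 .
\]
The $O_i$ are commuting involutions that preserve the uniform law. By \eqref{eq:six}, $\widetilde\psi\ge0$ on $\{T_n\le c\}$ and $\widetilde\psi\le0$ on $\{T_n>c\}$. Let $F(y)=\sum_jg(y_j)$. Applying $O_i$ subtracts from $F$ the sum of $\int g\dd D_u$ over the blocks in the coordinates of $A_i$. Thus, with integrals taken under the uniform law,
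\[
\int\widetilde\psi=\int\widetilde\psi F=0,\qquad\int\widetilde\psi F^2=2\big(\ell_g(A_1)\ell_g(A_2)-\ell_g(A_3)\ell_g(A_4)\big).
\]
Use one $\rho$ for all the elementary tensors in $W$, and form the corresponding positive combination. This gives a bounded $\psi$ with the same sign properties and
\begin{equation}\label{eq:moments}
\int\psi=\int\psi F=0,\qquad\int\psi F^2=2\sum_jb_j\Big(\int g(t_jy)\,Q^\rho(\mathrm dy)\Big)^2,
\end{equation}
where $Q^\rho=\sum_l\gamma_l\E D_{u_l+\rho|u_l|N}$. We take $\rho$ so small that $Q^\rho\ne0$.

Now $\Psi=\Psi_{T_n}+\psi(Y)/(1+\|\psi\|_\infty)$ is a test of size $\alpha$. Fix a normal density $f$ with covariance matrix $\Sigma$ and a nonzero $h\in C_c^\infty$. Put $\Lambda(m,S)=\int h(m+Sy)\,Q^\rho(\mathrm dy)$. Condition on $(\overline X_n,S_n)$ and apply \eqref{eq:moments} with $g=h(\overline X_n+S_n\,\cdot)$. This gives
\[
\E_f\Big[\psi(Y)\exp\Big(\varepsilon\sum_jh(X_j)\Big)\Big]=\varepsilon^2\sum_jb_j\,\E_f\Lambda(\overline X_n,t_jS_n)^2+O(\varepsilon^3).
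\]
Let $\tau=\frac n2\operatorname{tr}(\Sigma^{-1}S_n^2)$. By the form of the Wishart density, the law of $S_n^2/r_j$ has density $r_j^pe^{-(r_j-1)\tau}$ relative to that of $S_n^2$. Since $\overline X_n$ is independent of $S_n$, the coefficient of $\varepsilon^2$ equals
\[
\E_f\big[\Lambda(\overline X_n,S_n)^2e^{-(r-1)\tau}(1-e^{-\eta\tau})^k\big].
\]
For each $S$, the continuous function $\Lambda(\cdot,S)$ is the convolution of $h$ with a nonzero compactly supported measure, so it does not vanish identically. Hence the coefficient is positive, and $\Psi$ beats $\Psi_{T_n}$ along $(f,h)$.
\end{proof}

\section{Higher dimensions and lighter weights}\label{sec:dich}
We now show that neither the restriction $d=1$ nor $\beta\le2$ can be dropped from Theorem \ref{thm:adm}.

\begin{theorem}\label{thm:dich}
Let $w(t)=\exp(-a|t|^\beta)$ with $a,\beta>0$, and fix $\alpha$. If $d\ge2$ or $\beta>2$, the test based on $Z_n$ is locally dominated for all sufficiently large $n$. Consequently, for large $n$ it is locally admissible if and only if $d=1$ and $\beta\le2$.
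\end{theorem}
\begin{proof}
The statistic has the form \eqref{eq:T} with $\xi(y)(t)=(iy+t)e^{it^\top y}$, where $\HH=L^2(w\dd t;\mathbb C^d)$ is regarded as a real space. With $\widehat Q(v)=\int e^{iv^\top y}Q(\mathrm dy)$, we have
\begin{equation}\label{eq:dil}
\|e(Q_t)\|^2=t^{-d}\int\big|t\nabla\widehat Q(v)+t^{-1}v\widehat Q(v)\big|^2\exp(-at^{-\beta}|v|^\beta)\dd v,\qquad t>0.
\end{equation}
If $Q\in\mathcal D$ and $e(Q)=0$, then $\widehat Q(v)=\widehat Q(0)e^{-|v|^2/2}=0$. Together with the symmetry of $w$ this gives (C1).

For (C2) we may assume that the $X_j$ are standard normal, so that $\E\xi(X_1)=0$. The map $\xi$ and its first two derivatives are $O(1+|y|)$. Taylor's formula therefore gives, as in \cite{E},
\[
n^{-1/2}\sum_j\xi(Y_{n,j})=n^{-1/2}\sum_j(\xi-P)(X_j)+o_\PP(1),
\]
where $P$ is a centred $\HH$-valued polynomial of degree at most two. By (C1), $\xi-P$ is not constant. The central limit theorem in $\HH$ shows that $Z_n$ converges to the squared norm of a nonzero centred Gaussian element, whose law has no atoms.

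By \eqref{eq:dil}, every function $G$ in (C3) is analytic. Suppose that for some $p$ all of them are completely monotone. They are then nonincreasing and log-convex, so that
\begin{equation}\label{eq:cm}
G(4)\le G(1),\qquad G(2)^2\le G(1)G(3).
\end{equation}
These inequalities extend to each $Q$ with a real Schwartz density for which $\widehat Q$ vanishes near $0$. To see this, put $\Xi(y)=(\xi(y/\sqrt r))_{r=1}^4\in\HH^4$. If $z$ is orthogonal to all $\int\Xi\dd D_u$, then $\langle z,\Xi(\cdot)\rangle$ is a polynomial, which $Q$ annihilates. So $\int\Xi\dd Q$ lies in the closed span of the $\int\Xi\dd D_u$.

Let $d\ge2$. Since the origin has zero capacity, there are smooth radial functions $\eta_k$ that vanish near $0$, equal $1$ for $|v|\ge1$, and satisfy $\int|\nabla\eta_k|^2\to0$. For $\widehat Q(v)=e^{-|v|^2/2}\eta_k(v)$ we get
\[
G(1)=\int|\nabla\eta_k(v)|^2e^{-|v|^2}w(v)\dd v\to0 .
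\]
But the region $|v|\ge1$ makes a fixed positive contribution to $G(4)$. This contradicts \eqref{eq:cm}.

Let $d=1$ and $\beta>2$. Take an even nonzero $b\in C_c^\infty$, a number $\omega>0$, and
\[
\widehat Q(v)=\sqrt\varepsilon\,\big(b((v-\omega)/\varepsilon)+b((v+\omega)/\varepsilon)\big).
\]
By \eqref{eq:dil}, $G(r)\to2r^{-p-1/2}w(\omega\sqrt r)\int(b')^2$ as $\varepsilon\to0$. So \eqref{eq:cm} implies that $\exp(a\omega^\beta(1+3^{\beta/2}-2\cdot2^{\beta/2}))$ is bounded in $\omega$. This is false, because $r^{\beta/2}$ is strictly convex. Thus (C3) holds in both cases, and Theorem \ref{thm:dom} applies.
\end{proof}

\section{Competing tests}\label{sec:comp}
Let $d=1$. Write $\Phi$ for the standard normal distribution function, $F_n$ for the empirical distribution function of the residuals, $p_k=\frac1n\sum_jY_{n,j}^k$, and $q=\Phi'/(\Phi(1-\Phi))$. The Anderson--Darling \cite{AD}, Cram\'er--von Mises, Jarque--Bera \cite{JB} and Betsch--Ebner \cite{BE} statistics are
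\begin{align*}
\mathrm{AD}&=n\int(F_n-\Phi)^2q\dd z,&\mathrm{CvM}&=n\int(F_n-\Phi)^2\dd\Phi,\\
\mathrm{JB}&=\frac n{24}\big(4p_3^2+(p_4-3)^2\big),&
\mathrm{BE}&=\frac1n\int\Big(\sum_{j:\,Y_{n,j}\le z}\big(Y_{n,j}(Y_{n,j}-z)-1\big)\Big)^2\dd\Phi(z/\sqrt a),
\end{align*}
where $a>0$ is fixed. The following property of $q$ is proved in Appendix \ref{app:ad}.

\begin{lemma}\label{lem:ad}
There are $\nu_0>0$ and a $\sigma$-finite measure $\mu$ on $(0,\infty)\times\R$ such that
\[
s^{-\nu_0}q(x/s)=\int e^{-\lambda(s^2+(x-m)^2)}\mu(\mathrm d\lambda,\mathrm dm),\qquad x\in\R,\ s>0 .
\]
\end{lemma}

\begin{theorem}\label{thm:comp}
(a) At every level, the Anderson--Darling test is locally admissible for $n>\nu_0$, and the Jarque--Bera test is locally admissible for $n\ge3$.

(b) At each level, the Cram\'er--von Mises test and the Betsch--Ebner test with fixed $a$ are locally dominated for all sufficiently large $n$.
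\end{theorem}
\begin{proof}
(a) Let $N(z)=\#\{j:x_j\le z\}$. The identity
\[
(F_n-\Phi)^2=F_n^2-F_n+F_n(1-\Phi)^2+(1-F_n)\Phi^2
\]
gives, with $g(y)=\int_y^\infty(1-\Phi)^2q+\int_{-\infty}^y\Phi^2q$,
\[
s^{1-\nu_0}\Big(\mathrm{AD}-\sum_jg(y_j)\Big)=\frac1n\int\big(N(z)^2-nN(z)\big)\,s^{-\nu_0}q\Big(\frac{\bar x-z}s\Big)\dd z .
\]
By Lemma \ref{lem:ad} this is a representation \eqref{eq:rep} with $\nu=\nu_0-1$ and a nonpositive integrand.

For JB, consider
\[
I_k=\int_0^\infty\!\!\int_\R\Big(\frac1n\sum_j(x_j-m)^k\Big)^2e^{-\lambda(s^2+(\bar x-m)^2)}\lambda^k\dd m\dd\lambda,\qquad k=3,4 .
\]
Expanding in powers of $\bar x-m$ shows that both integrals converge, and that
\[
sI_3=C_3\,p_3^2+\text{const},\qquad sI_4=C_4\big(p_4^2+\tfrac{16}7p_3^2\big)+\text{an affine function of }p_4,
\]
with $C_3,C_4>0$. As $16/7<4$, a positive combination of $I_3$ and $I_4$ represents JB as in \eqref{eq:rep} with $\nu=1$. Lemma \ref{lem:crit} proves (a).

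(b) Both statistics have the form \eqref{eq:T}, and for $Q\in\mathcal D$
\[
e(Q)(z)=\int_{y\le z}Q(\mathrm dy)\qquad\text{and}\qquad e(Q)(z)=\int_{y\le z}\big(y(y-z)-1\big)Q(\mathrm dy),
\]
respectively. These functions are nonzero just to the right of the first atom of $Q$. Since $Q$ annihilates quadratic polynomials, they vanish outside the convex hull of its support, and $e(Q_{-1})(z)=-e(Q)(-z)$ a.e. This gives (C1). Under $H_0$ each statistic converges to the squared norm of a nonzero centred Gaussian element, see \cite{KKW} and \cite{BE}, which gives (C2).

Take a nonzero $Q\in\mathcal D$ supported in $[1,2]$. Then
\[
\|e(Q_t)\|^2=\int_1^2P_z(t)e^{-t^2z^2/(2a)}\dd z,
\]
with $a=1$ for CvM, where $P_z$ is a polynomial of degree at most five with bounded coefficients. So $G$ is analytic and positive, and $G(r)\to0$ as $r\to0$. It is not completely monotone, and Theorem \ref{thm:dom} applies.
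\end{proof}

Thus $Z_{n,a}$ and BE, both derived from the zero bias transform, fall on opposite sides.

We turn to correlation tests, which reject for small values of $\sum_ka_kY_{(k)}$. Here $Y_{(k)}$ are the ordered residuals and $a_k=\E\Phi^{-1}(U_k)$, where
\begin{itemize}
\item $U_k$ is the $k$th of $n$ uniform order statistics for the Shapiro--Francia test \cite{SF},
\item $U_k=(k-3/8)/(n+1/4)$ for the Weisberg--Bingham test \cite{WB},
\item $U_k$ is uniform on $((k-1)/n,k/n)$ for the Wasserstein test \cite{BCMR}.
\end{itemize}
In each case the $a_k$ increase and sum to zero. The next lemma is proved in Appendix \ref{app:pick}.

\begin{lemma}\label{lem:pick}
In each of the three cases there is a measure $\mu$ on $(0,\infty)$ with
\begin{equation}\label{eq:stieltjes}
a_{k+1}-a_k=\int\theta^{k-1}\mu(\mathrm d\theta),\qquad k=1,\ldots,n-1 .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:corr}
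Let $n\ge3$. A correlation test whose coefficients are not all zero, sum to zero and satisfy \eqref{eq:stieltjes} is admissible at every level. In particular, the Shapiro--Francia, Weisberg--Bingham and Wasserstein tests are admissible.
\end{theorem}
\begin{proof}
Put $T=-\sum_ka_kY_{(k)}$ and $A_k=a_1+\dots+a_k\le0$, with $A_0=A_n=0$. Summation by parts gives $S_nT=\int A_{N(z)}\dd z$. Let $\Psi$ have level $\alpha$ and be at least as powerful as $\Psi_T$ against all non-normal densities. Then Section \ref{sec:crit} applies to $\psi=\Psi-\Psi_T$.

Fix $z$, and consider the densities proportional to $\Phi'(x)\theta^{\mathbf 1\{x\le z\}}$. They show that the polynomial $\E_0[\psi\theta^{N(z)}]$ is nonnegative for $\theta>0$. It vanishes at $\theta=1$, so it equals $(\theta-1)^2\sum_{j=0}^{n-2}r_j\theta^j$, where the sum is nonnegative on $(0,\infty)$. Comparing coefficients, we obtain
\[
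\E_0[\psi A_{N(z)}]=\sum_jr_j(A_{j+2}-2A_{j+1}+A_j)=\int\sum_jr_j\theta^j\,\mu(\mathrm d\theta)\ge0 .
\]
Integration over $z$ gives \eqref{eq:key} with $\nu=-1$. Hence $\psi=0$ a.e.
\end{proof}

\section{Conclusions}\label{sec:conc}
The Gaussian weight makes $Z_{n,a}$ easy to compute, and it also has an exact justification. For $n\ge5$ no test improves on $Z_{n,a}$, even near the hypothesis. For large $n$ this local optimality is lost under the weights $\exp(-a|t|^\beta)$ with $\beta>2$, and in every dimension $d\ge2$.

Several questions remain open. In Theorem \ref{thm:dom} the range of $\varepsilon$ depends on $(f,h)$, so we have not shown that the locally dominated tests are inadmissible against all densities. Nor have we quantified the gain in power, which may be very small. The sample size thresholds in Theorem \ref{thm:dom} and for the Anderson--Darling test are not explicit. Finally, admissibility of the Shapiro--Wilk test would follow from \eqref{eq:stieltjes} for its exact coefficients, which we have not established.

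\begin{thebibliography}{99}\small
\bibitem{AD} T. W. Anderson and D. A. Darling. Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.}, 23:193--212, 1952.
\bibitem{BE} S. Betsch and B. Ebner. Testing normality via a distributional fixed point property in the Stein characterization. \emph{TEST}, 29:105--138, 2020.
\bibitem{B} A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.}, 26:21--36, 1955.
\bibitem{BM} L. D. Brown and J. I. Marden. Local admissibility and local unbiasedness in hypothesis testing problems. \emph{Ann. Statist.}, 20:832--852, 1992.
\bibitem{CS} A. Cohen and H. B. Sackrowitz. Admissibility of goodness of fit tests for discrete exponential families. \emph{Statist. Probab. Lett.}, 5:1--3, 1987.
\bibitem{CLSS} A. Contreras-Crist\'an, R. A. Lockhart, M. A. Stephens, and S. Z. Sun. On the use of priors in goodness-of-fit tests. \emph{Canad. J. Statist.}, 47:560--579, 2019.
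\bibitem{BCMR} E. del Barrio, J. A. Cuesta-Albertos, C. Matr\'an, and J. M. Rodr\'iguez-Rodr\'iguez. Tests of goodness of fit based on the $L_2$-Wasserstein distance. \emph{Ann. Statist.}, 27:1230--1239, 1999.
\bibitem{D} W. F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.
\bibitem{E} B. Ebner. On combining the zero bias transform and the empirical characteristic function to test normality. arXiv:2002.12085, 2020.
\bibitem{EEHOR} B. Ebner, D. Edelmann, N. Henze, F. Ouimet, and D. Richards. Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464, 2026.
\bibitem{EH} B. Ebner and N. Henze. Bahadur efficiencies of the Epps--Pulley test for normality. arXiv:2106.13962, 2021.
\bibitem{EHS} B. Ebner, N. Henze, and D. Strieder. Testing normality in any dimension by Fourier methods in a multivariate Stein equation. arXiv:2007.02596, 2020.
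\bibitem{GPT} N. Gkoumas, N. Papadatos, and S. Trevezas. Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395, 2026.
\bibitem{GM} J. Gorham and L. Mackey. Measuring sample quality with kernels. arXiv:1703.01717, 2017.
\bibitem{JB} C. M. Jarque and A. K. Bera. Efficient tests for normality, homoscedasticity and serial independence of regression residuals. \emph{Econom. Lett.}, 6:255--259, 1980.
\bibitem{KKW} M. Kac, J. Kiefer, and J. Wolfowitz. On tests of normality and other tests of goodness of fit based on distance methods. \emph{Ann. Math. Statist.}, 26:189--211, 1955.
\bibitem{KS} J. Kiefer and R. Schwartz. Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Ann. Math. Statist.}, 36:747--770, 1965.
\bibitem{MT} T. K. Matthes and D. R. Truax. Tests of composite hypotheses for the multivariate exponential family. \emph{Ann. Math. Statist.}, 38:681--697, 1967.
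\bibitem{SF} S. S. Shapiro and R. S. Francia. An approximate analysis of variance test for normality. \emph{J. Amer. Statist. Assoc.}, 67:215--216, 1972.
\bibitem{S} C. Stein. The admissibility of Hotelling's $T^2$-test. \emph{Ann. Math. Statist.}, 27:616--623, 1956.
\bibitem{SW} E. M. Stein and G. Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.
\bibitem{TMK} A. Takemura, M. Matsui, and S. Kuriki. Skewness and kurtosis as locally best invariant tests of normality. arXiv:math/0608499, 2006.
\bibitem{T} A. N. Tyulyagin. On asymptotic admissibility of goodness-of-fit tests. \emph{Math. USSR-Izv.}, 20:535--576, 1983.
\bibitem{WB} S. Weisberg and C. Bingham. An approximate analysis of variance test for non-normality suitable for machine calculation. \emph{Technometrics}, 17:133--134, 1975.
\end{thebibliography}

\appendix
\section{Proofs}
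\subsection{Proof of Lemma \ref{lem:hardy}}\label{app:hardy}
We use the familiar ground state substitution. The function $v^{4/3}L|\zeta|^2$ tends to zero at $u=0$, because $\zeta(0)=0$, and also where $v=0$. Integration by parts on both sides of the origin gives
\[
\int v^{4/3}|\zeta'-L\zeta|^2\dd u=\int\Big(v^{4/3}|\zeta'|^2+\big((v^{4/3}L)'+v^{4/3}L^2\big)|\zeta|^2\Big)\dd u .
\]
Using $v'=-2au$, we find
\[
(v^{4/3}L)'+v^{4/3}L^2=\frac49(a+1)u^2v^{-2/3}-\Big(2+\frac{8a}3\Big)v^{1/3}.
\]
So the identity holds with
\[
\widetilde V_\lambda=\frac{4a}9u^2v^{-2/3}+\Big(\frac23+\frac{8a}3-\frac v{2\lambda}\Big)v^{1/3},
\]
which is nonnegative since $v\le\lambda$.\qed

\subsection{Proof of Lemma \ref{lem:cone}}\label{app:cone}
Fix moves $R_1,\ldots,R_5$ whose measures are nonzero and have disjoint supports. Choose $R_1,R_3$ of the form $(u,-u)$ and $R_2,R_4$ of the form $(u,-u^*)$, so that their measures are even and odd, respectively. By (C1) the vectors $e(R_i)$ are linearly independent, and
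\[
K(R_1\otimes R_2)=K(R_3\otimes R_4)=0 .
\]
Let $\mathbb B$ be an open ball about $0$ that contains the points of these moves and of their reflections. Call a block $u$ \emph{$\delta$-small} if the points of $u$ and $u^*$ lie in $\mathbb B$ and form a set of diameter at most $\delta$.

\medskip\noindent\emph{Step 1. There are $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$. If $A_i$ consists of $R_i$ and at most two $\delta$-small blocks, $i\le4$, and if $k=K(A_1\otimes A_2)$ is less than $k'=K(A_3\otimes A_4)$, then $A_1\otimes A_2-A_3\otimes A_4$ is elementary. The same holds with the two pairs interchanged.}

Put $\sigma(y)=n^{-1/2}\sum_j\xi(y_j)$. Then $T_n=\|\sigma\|^2$ and $\sigma(O_iy)=\sigma(y)-n^{-1/2}e(A_i)$. Hence
\[
T_n(O_1O_2y)=T_n(O_1y)+T_n(O_2y)-T_n(y)+2k/n,
\]
and likewise for $O_3,O_4$ and $k'$. With $\kappa=(k'-k)/3$, the inequalities \eqref{eq:six} therefore follow from
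\[
T_n(y)=c+\frac{k+k'}n,\qquad T_n(O_1y)=T_n(O_2y)=c+\frac\kappa n,\qquad T_n(O_3y)=T_n(O_4y)=c-\frac\kappa n .
\]
These are five equations of the form
\begin{equation}\label{eq:five}
\langle\sigma(y),e(A_i)\rangle=O(n^{-1/2}),\quad i\le4,\qquad\|\sigma(y)\|^2=c+O(n^{-1}),
\end{equation}
with prescribed right sides. All bounds in this step are uniform in the $A_i$.

By (C2), $c=c_n$ is bounded, and there is $\gamma>0$ with $\PP_0(T_n\le c-2\gamma)\ge(1-\alpha)/2$ for large $n$. Hence there are $y^n\in\M$ with $T_n(y^n)\le c-2\gamma$ whose empirical distributions converge weakly to $N(0,\mathrm I_d)$. Each fixed ball eventually contains a positive proportion of the points of $y^n$. Given $L,\eta>0$, we can thus select, for large $n$, the following disjoint groups of points of $y^n$:
\begin{itemize}
\item[(i)] points within $\eta$ of those of $A_1,\ldots,A_4$;
\item[(ii)] $d+1$ points within $\eta$ of the vertices of a fixed simplex;
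\item[(iii)] for each $i\le5$, $\lceil L\sqrt n\rceil$ moves within $\eta$ of $R_i$, and as many within $\eta$ of its reflection.
\end{itemize}
Replace (i) by the exact points of $A_1,\ldots,A_4$. For small $\eta$, a small affine change of (ii) brings the sample back to $\M$. So far $\sigma$ has changed by $O(n^{-1/2})$.

Reflecting one move in (iii) changes $\sqrt n\,\sigma$ by $\mp e(R_i)$, up to an error that tends to zero with $\eta$. Apart from the order of the points, this reflection can be carried out continuously within $\M$ and with bounded points. Indeed, $u\mapsto u^*$ followed by a transposition belongs to the connected group of rotations of $\R^4$ that fix $(1,1,1,1)$.

Let $E$ be the span of $e(R_1),\ldots,e(R_5)$, and let $\sigma^\perp$ be the component of $\sigma(y^n)$ orthogonal to $E$. On $E$ use the coordinates $\theta_i=\langle\theta,e(R_i)\rangle$ for $i\le4$ and $\theta_5=\langle\theta,z\rangle$, where $z\in E$ is a unit vector orthogonal to $e(R_1),\ldots,e(R_4)$. Consider the box
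\[
|\theta_i|\le\gamma',\quad i\le4,\qquad0\le\theta_5\le\sqrt c+1,
\]
with $\gamma'>0$ so small that $\|\theta\|^2\le\gamma$ on the face $\theta_5=0$. Choose $L$ large and reflect the moves in (iii) one after another. This yields a continuous map $\theta\mapsto y(\theta)\in\M$ on the box such that $\|\sigma(y(\theta))-\sigma^\perp-\theta\|$ is uniformly as small as we wish, once $\eta$ is small and $n$ is large.

If $\delta$ is small, $e(A_i)$ is close to $e(R_i)$ by uniform continuity of $\xi$ on $\mathbb B$. Also $\|\sigma^\perp\|^2\le c-2\gamma$. So the difference of the two sides of the $i$th equation in \eqref{eq:five} has opposite signs on the two faces belonging to $\theta_i$, for each $i\le5$. The Poincar\'e--Miranda theorem provides a solution. All but $O(\sqrt n)$ points are untouched, and they affinely span $\R^d$. The argument is symmetric in the two pairs, and Step 1 is proved.

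\medskip\noindent\emph{Step 2.} Fix $n\ge n_0$. Write $P\preceq P'$ if $P-P'$ is a finite nonnegative combination of elementary tensors. Consider tensors of the two kinds
\[
(R_1+A)\otimes(R_2+B)\qquad\text{and}\qquad R_3\otimes(R_4+C),
\]
where each of $A,B,C$ consists of at most two $\delta$-small blocks. We call $K(P)$ the value of $P$.

For $i=1,3$, the function $\langle e(R_i),\xi(\cdot)\rangle$ is not a quadratic polynomial on $\mathbb B$, since the measure of $R_i$ integrates it to $\|e(R_i)\|^2>0$. So $K(R_i\otimes[u])\ne0$ for some $\delta$-small block $u$. Shrink this block to a point, and do the same with its reflection. We find $k_0>0$ such that $K(R_i\otimes C)$ takes every value in $J=(-2k_0,2k_0)$ with $C$ empty or a single $\delta$-small block. Thus both kinds take all values in $J$. Step 1 orders tensors of different kinds by their values. By inserting a tensor of the other kind, we conclude that
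\begin{equation}\label{eq:ord}
K(P)<K(P')\ \Longrightarrow\ P\preceq P'
\end{equation}
for all tensors of either kind with values in $J$.

Let $0<\kappa<k_0/2$. Put $V=R_3\otimes R_4$ and $U=R_3\otimes[u]$, where $u$ is $\delta$-small and $K(U)=\kappa$. We claim that, for $P$ as in \eqref{eq:ord} and integers $j$ with $j\kappa\in J$,
\begin{equation}\label{eq:lin}
K(P)<j\kappa\ \Longrightarrow\ P\preceq V+jU,\qquad K(P)>j\kappa\ \Longrightarrow\ V+jU\preceq P .
\end{equation}
For $|j|\le1$ this is \eqref{eq:ord}. To pass from $j$ to $j\pm1$, let $K(P)<(j\pm1)\kappa$. Choose single $\delta$-small blocks $B,C$ with $K(R_3\otimes B)<j\kappa$ and $K(R_3\otimes C)<\pm\kappa$. Take these values in $J$ and so close to their bounds that their sum exceeds $K(P)$. Then
\[
P\preceq V+R_3\otimes B+R_3\otimes C\preceq V+jU\pm U .
\]
The second implication is proved in the same way.

\medskip\noindent\emph{Step 3.} We have
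\[
[u]\otimes[u']=(R_1+[u])\otimes(R_2+[u'])-(R_1+[u])\otimes R_2-R_1\otimes(R_2+[u'])+R_1\otimes R_2 .
\]
If $\delta'$ is small, the given tensor is therefore $W=\sum_lw_lP_l$, where $\sum_lw_l=0$ and each $P_l$ is of the first kind with $|K(P_l)|<k_0$. Choose $\kappa<k_0/2$ with $\kappa\sum_l|w_l|<-K(W)$. For $w_l\ne0$, choose an integer $j_l$ such that $j_l\kappa-K(P_l)$ has the sign of $w_l$ and modulus at most $\kappa$. Then $\sum_lw_lj_l<0$, and \eqref{eq:lin} gives $W\preceq(\sum_lw_lj_l)U$. Since $-U\preceq0$ by \eqref{eq:ord}, we obtain $W\preceq0$.\qed

\subsection{Proof of Lemma \ref{lem:ad}}\label{app:ad}
For $\re y\ge0$ we have
\begin{equation}\label{eq:mills}
1-\Phi(y)=\Phi'(y)M(y),\qquad M(y)=\int_0^\infty e^{-ty-t^2/2}\dd t,\qquad yM(y)\to1\quad(|y|\to\infty),
\end{equation}
where the limit follows from two integrations by parts. Moreover $\re M>0$. Indeed, $M(y)=\E(y-iN)^{-1}$ with $N$ standard normal if $\re y>0$, and $\re M(i\eta)=\sqrt{\pi/2}\,e^{-\eta^2/2}$.

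Let $\Omega=\{y:\re(y^2)>-1\}$. Since $|M|\le\sqrt{\pi/2}$, we have $|1-\Phi|\le\sqrt e/2<1$ on the closed right half of $\Omega$. There $q=1/(M\Phi)$, and $q$ is even. So $q$ is analytic on $\Omega$ with $|q(y)|\le C(1+|y|)$. On the real line, also $q(x)\ge(1+|x|)/C$.

Next, $\zeta/s\in\Omega$ whenever $\re s>0$ and $\re(s^2)>(\im\zeta)^2$. To see this, write $\zeta/s=u+iv$ and $\vartheta=\arg s$. The assumption and the Cauchy--Schwarz inequality give
\[
|v|\cos\vartheta<|u\sin\vartheta|+\sqrt{\cos2\vartheta}\le\sqrt{1+u^2}\,\cos\vartheta .
\]
For $\nu\ge8$ and $x\in\R$ we may therefore define
\[
f_\nu(x)=\iint e^{i\nu\tau/2}(1+\eta^2+i\tau)^{-\nu/2}\,q\Big(\frac{x+i\eta}{\sqrt{1+\eta^2+i\tau}}\Big)\dd\eta\dd\tau,
\]
which is real by symmetry. Replace $(\eta,\tau)$ by $(\eta,\tau)/\sqrt\nu$ and let $\nu\to\infty$. The factor in front of $q$ tends to $e^{-\eta^2/2-\tau^2/4}$ and is dominated by $(1+(\eta^2+\tau^2)/8)^{-2}$. The argument $y$ of $q$ satisfies $|y|\le1+|x|$, so $q(y)/q(x)$ is bounded. For fixed $(\eta,\tau)$ we have $|y-x|=o(1)(1+|x|)$. As $\Omega$ contains the disc of radius $(1+|x|)/4$ about $x$, Cauchy's estimate gives $q(y)/q(x)\to1$ uniformly in $x$. Thus $\nu f_\nu/q$ converges uniformly to a positive constant. Fix $\nu=\nu_0\ge8$ with $f_\nu>0$.

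The function $H(\zeta,b)=(b-\zeta^2)^{-\nu/2}q(\zeta/\sqrt{b-\zeta^2})$ is analytic on the tube $\re b>(\re\zeta)^2$. Parametrize a plane with fixed real parts by
\[
\zeta=m+i\eta,\qquad b=m^2+\sigma^2+i(\tau+2m\eta),
\]
so that $b-\zeta^2=\sigma^2+\eta^2+i\tau$. On such planes $H$ is bounded and integrable, locally uniformly in $(m,\sigma)$. By Cauchy's theorem, see \cite[Section III.2]{SW},
\[
k(\omega,\lambda)=(2\pi)^{-2}\iint H(\zeta,b)e^{-\omega\zeta+\lambda b}\dd\eta\dd\tau
\]
does not depend on $(m,\sigma)$. For $\lambda<0$, letting $\sigma\to\infty$ gives $k=0$. For $\lambda>0$, the choice $m=\omega/(2\lambda)$ and $\sigma^2=\nu/(2\lambda)$ gives
\[
k(\omega,\lambda)=(2\pi)^{-2}e^{\nu/2-\lambda m^2}\sigma^{3-\nu}f_\nu(m/\sigma)>0 .
\]
Fourier inversion holds pointwise for a continuous integrable function with nonnegative transform. Hence
\[
s^{-\nu}q(x/s)=H(x,s^2+x^2)=\iint k(\omega,\lambda)e^{\omega x-\lambda(s^2+x^2)}\dd\omega\dd\lambda .
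\]
Completing the square in $x$ finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:pick}}\label{app:pick}
We first continue $\Phi^{-1}$ to the simply connected domain $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$. Since $\Phi'$ has no zeros, continuation along a path can fail only if $\Phi(y)$ tends to some $p\notin\{0,1\}$ along a curve $y\to\infty$. It is classical that this cannot happen, and we recall the reason. By \eqref{eq:mills} and $\Phi(y)=1-\Phi(-y)$, the quantity $|\Phi'(y)/y|$ would stay bounded on the curve. So the curve eventually avoids the imaginary axis, and we may assume $\re y>0$. Then $\exp(-y^2/2-\log y)$ has a nonzero limit. The continuous function $y^2/2+\log y$ would therefore converge, which is impossible.

The continuation takes no real value on the upper half-plane, since $\Phi$ is real on $\R$, and it increases on $(0,1)$. So it maps the upper half-plane into itself. Nevanlinna's representation of such functions \cite[Chapter II]{D} gives $b\ge0$ and a measure $\mu_0$ on $\R\setminus(0,1)$ with
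\[
\Phi^{-1}(p')-\Phi^{-1}(p)=b(p'-p)+\int\Big(\frac1{x-p'}-\frac1{x-p}\Big)\mu_0(\mathrm dx),\qquad0<p<p'<1 .
\]
There are no atoms at $0$ and $1$, because $p(1-p)\Phi^{-1}(p)$ tends to zero at both ends. The integrand is nonnegative, the $U_k$ can be coupled so as to increase, and $\E(U_{k+1}-U_k)$ does not depend on $k$. By Tonelli's theorem it suffices to show, for $x\notin[0,1]$, that
\[
\Delta_k=\E(x-U_{k+1})^{-1}-\E(x-U_k)^{-1}
\]
is a positive mixture of geometric sequences with positive ratios.

In the Weisberg--Bingham and Wasserstein cases we may take $U_k=U_1+(k-1)\delta$ with a constant $\delta>0$. Then
\[
\Delta_k=\E\int_0^\delta\!\!\int_0^\infty re^{-r|x-U_k-v|}\dd r\dd v,
\]
and $|x-U_k-v|$ is affine in $k$.

In the Shapiro--Francia case put $z=1/x<1$. Euler's integral for the hypergeometric function ${}_2F_1(1,k;n+1;z)$, applied with the first two parameters in either order, gives
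\[
\E(1-zU_k)^{-1}=n\int_0^1(1-v)^{n-1}(1-zv)^{-k}\dd v .
\]
Hence
\[
\Delta_k=nz^2\int_0^1v(1-v)^{n-1}(1-zv)^{-k-1}\dd v,
\]
which has the required form.\qed

\end{document}
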